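# Density of the BC Calogero–Sutherland model at rational coupling: an exact formula and a lower bound on closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishigaki, Gangardt and Kamenev obtained the large-distance density of the BC Calogero–Sutherland model from fermionic replicas, and asked whether their generalized color–flavor transformation has a supersymmetric version. We construct one in the thermodynamic limit. For every rational coupling $\lambda=p/q$ in lowest terms and every impurity parameter $\nu>-1$, it gives the density at all distances as a $(p+q)$-fold integral. We then determine how far this answer can be simplified. The density can be built from solutions of linear differential equations of order at most $\max(2,p-1,q-1)$. For irrational $\nu$ with $\lambda\nu>-1$, no lower order suffices. Hence exactly seven rational couplings,$$\beta=2\lambda\in\{2/3,\ 1,\ 4/3,\ 2,\ 3,\ 4,\ 6\},$$
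admit a formula in Bessel functions and quadratures for all $\nu$. For rational $\lambda$ and $\lambda\nu>-1$, we also list all cases in which elementary functions and quadratures suffice.

## I. Introduction

The squared ground state of the BC Calogero–Sutherland model (CSM) [1] is a Jacobi ensemble with Dyson index $\beta=2\lambda$. Its density near the reflection point is therefore the hard-edge density of random matrix theory. For $\beta=1,2,4$ this density is expressed through Bessel functions, and for even $\beta$ through a $\beta$-fold integral [2,3]. Differential equations are available when $\beta$ or $4/\beta$ is even [4]. Ref. [5] is a recent survey of the hard edge.

More is known for the translation-invariant model. Ha [6] wrote its pair correlation at any rational $\lambda=p/q$ as a $(p+q)$-fold integral. Recently Qiu, Qu, Yuan, Valkó and Venancio [7] found that at $\beta=6$ the pair correlation still reduces to Bessel functions.

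Nishigaki, Gangardt and Kamenev [8] approached the BC density at rational $\lambda$ through Kaneko's identity [9], which they called the generalized color–flavor transformation. Their replica calculation gives the Friedel oscillations far from the wall. They noticed that it is exact at $\lambda=1$, $\nu=\pm1/2$, owing to Duistermaat–Heckman localization. They left open whether the transformation has a supersymmetric analogue.

This paper asks how far their asymptotic formula can be improved toward an exact closed form. We find a supersymmetric transformation in which fermionic and bosonic variables interact only through a polynomial. It gives a counterpart of Ha's formula for the BC density at every rational coupling. To our knowledge no such formula was available, for example, at $\beta=3$.

The polynomial interaction also separates the density into a fermionic and a bosonic factor. Their Stokes matrices show which special functions are sufficient at rational $\lambda$, and which are unavoidable when also $\lambda\nu>-1$. Beyond Dyson's three values, exactly four rational couplings are solvable by Bessel functions and quadratures for all $\nu$. They are $\beta=2/3,\ 4/3,\ 3,\ 6$.

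At $\lambda=1$ our transformation reduces to the ratio formula of Fyodorov and Strahov [10], and our resolvent to the factorized expression of Ref. [11]. For general $\lambda$, the closest work is that of Desrosiers and of Desrosiers and Liu [12]. They treat such ratios of characteristic polynomials through super-Jack series, dualities and deformed CSM equations. The contour manipulations below go back to Dotsenko and Fateev, and their quantum-group meaning is described in Ref. [13].

Section II defines the model. Section III derives the transformation, and Section IV the density. Section V describes the Stokes matrices, which Section VI turns into upper and lower bounds. Section VII discusses the results. Two appendices contain the contour calculations.

## II. BC Calogero–Sutherland Model

On $[0,\pi]^N$ the ground state is
$$\Psi_0=\prod_i\sin^{\lambda_1}\frac{\theta_i}2\cos^{\lambda_2}\frac{\theta_i}2\ \prod_{i<j}|\cos\theta_i-\cos\theta_j|^\lambda ,$$
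where $\lambda>0$ and $\lambda_1,\lambda_2>-1/2$. As in Ref. [8], put
$$\nu=\frac{\lambda_1+1/2}{\lambda}-1>-1 .$$
We also use the Laguerre ensemble, whose probability density on $(0,\infty)^N$ is proportional to
$$\prod_i y_i^{\lambda(\nu+1)-1}e^{-y_i}\prod_{i<j}|y_i-y_j|^{2\lambda}. \tag{1}$$
Its expectation is denoted by $\mathbb E$, and we set $x_i=4Ny_i/\lambda$.

The two models have the same thermodynamic limit [14,15]. For each $k$, the $k$ smallest $N\theta_i$ and the $k$ smallest $\sqrt{x_i}$ converge in law to the first $k$ points of one locally finite point process on $(0,\infty)$. The density $\rho(\theta)$ is the intensity of this process.

We need one elementary bound. Order the $x_i$ increasingly and condition on $x_2,\dots,x_N$. The density of $x_1$ on $(0,x_2)$ is then $x^{\lambda(\nu+1)-1}$ times a decreasing function. So the conditional probability of $x_1\le\epsilon^2$ is at least $\min\{1,(\epsilon^2/x_2)^{\lambda(\nu+1)}\}$. Since $x_2$ is tight, there is $c>0$ such that
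$$\int_0^\epsilon\rho(\theta)\,d\theta\ge c\,\epsilon^{2\lambda(\nu+1)}\qquad(0<\epsilon<1). \tag{2}$$

## III. Supersymmetric Color–Flavor Transformation

Let $P_\kappa,Q_\kappa$ be the dual Jack bases with parameter $1/\lambda$, and let $\tilde P_\kappa$ be the monic Jack polynomials with parameter $\lambda$. The Cauchy identities [16] are
$$\prod_{i,j}(1-y_iY_j)^{-\lambda}=\sum_\kappa Q_\kappa(y)P_\kappa(Y),\qquad \prod_{i,a}(1+y_iX_a)=\sum_\kappa P_\kappa(y)\tilde P_{\kappa'}(X). \tag{3}$$
Put $[b]_\kappa=\prod_{(i,j)\in\kappa}(b+j-1-\lambda(i-1))$. In $N$ variables the kernel
$$\mathcal F(y,Y)={}_0F_0(y,Y)=\sum_{\ell(\kappa)\le N}\frac{Q_\kappa(y)P_\kappa(Y)}{[\lambda N]_\kappa}$$
is entire, and $|\mathcal F(-y,Y)|\le1$ when $\operatorname{Re}y_i\ge0$ and $Y_i\ge0$ [17]. Macdonald's Laplace formula, proved in Ref. [18], states that for $Y_i\ge0$
$$\mathbb E\big[\mathcal F(-y,Y)P_\kappa(y)\big]=[b]_\kappa\,P_\kappa\Big(\frac1{1+Y}\Big)\prod_{i=1}^N(1+Y_i)^{-b},\qquad b=\lambda(N+\nu). \tag{4}$$

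We compute the average of $\prod_i(1+y_i/\sigma)^n(1+y_i/\tau)^{-\lambda m}$, for $\sigma,\tau>0$ and $m\le N$.

**Bosons.** Let $\langle\cdot\rangle_Y$ be the normalized average over $Y_1,\dots,Y_m>0$ with weight
$$\prod_jY_j^{\lambda(N-m+1)-1}e^{-\tau Y_j}\prod_{j<k}|Y_j-Y_k|^{2\lambda},$$
and put $Y_{m+1}=\dots=Y_N=0$. Equation (4) in $m$ variables, at zero source, gives $\langle P_\kappa(Y)\rangle_Y=[\lambda N]_\kappa P_\kappa(1^m)\tau^{-|\kappa|}$. Hence
$$\prod_i(1+y_i/\tau)^{-\lambda m}=\langle\mathcal F(-y,Y)\rangle_Y . \tag{5}$$
This follows termwise from (3) when $|y_i|<\tau$, and by analyticity for all $\operatorname{Re}y_i>0$.

**Fermions.** Let $\langle\cdot\rangle_z$ be the normalized Hankel-contour average of Appendix A, with exponent $A=-N-\nu-(n-1)/\lambda$. For $X_a=\lambda z_a/\sigma$ it satisfies
$$\langle\tilde P_{\kappa'}(X)\rangle_z=[b]_\kappa\,\sigma^{-|\kappa|}\tilde P_{\kappa'}(1^n). \tag{6}$$

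Now insert (5), expand $\prod_i(1+y_i/\sigma)^n$ by (3), and apply (4). Absorb the factor $[b]_\kappa$ by (6), and resum the finite sum by (3). The result is
$$\mathbb E\prod_i\frac{(1+y_i/\sigma)^n}{(1+y_i/\tau)^{\lambda m}}=\Big\langle\prod_a(1+X_a)^{N-m}\prod_j(1+Y_j)^{-b-n}\prod_{a,j}(1+X_a+Y_j)\Big\rangle_{z,Y}, \tag{7}$$
where $a\le n$ and $j\le m$.

To magnify the edge, substitute
$$\sigma=\frac{\lambda\xi^2}{4N},\qquad\tau=\frac{\lambda\eta^2}{4N},\qquad z_a=\frac\xi2e^{i\phi_a},\qquad Y_j=\frac{2N}\eta e^{-u_j}.$$
The $\phi_a$ are ordered along the Schläfli contour, which runs from $-\pi-i\infty$ through $[-\pi,\pi]$ to $\pi-i\infty$. The $u_j$ are real and increasing. With principal branches, put
$$d\mu(\phi)=\prod_{a<a'}\Big(2\sin\frac{\phi_{a'}-\phi_a}2\Big)^{2/\lambda}\prod_ae^{-i\nu\phi_a}d\phi_a,$$
$$d\tilde\mu(u)=\prod_{j<k}\Big(2\sinh\frac{u_k-u_j}2\Big)^{2\lambda}\prod_je^{\lambda\nu u_j}du_j .$$
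Then (7) becomes
$$\begin{aligned}\mathbb E\prod_i\frac{(x_i+\xi^2)^n}{(x_i+\eta^2)^{\lambda m}}={}&c_N\frac{\eta^{\lambda m\nu}}{\xi^{n\nu}}\int d\mu\,d\tilde\mu\ \prod_ae^{\frac\xi2e^{i\phi_a}}\Big(1+\frac{\xi e^{-i\phi_a}}{2N}\Big)^{N-m}\\&\times\prod_je^{-\frac{\lambda\eta}2e^{-u_j}}\Big(1+\frac{\eta e^{u_j}}{2N}\Big)^{-b-n}\prod_{a,j}\Big(\xi e^{-i\phi_a}+\eta e^{u_j}+\frac{\xi\eta e^{u_j-i\phi_a}}{2N}\Big),\end{aligned}$$
with $c_N>0$ independent of $\xi$ and $\eta$.

On the Schläfli contour $|e^{-i\phi}|\le1$. For $N\ge N_0\ge2$ we also have
$$(1+\eta e^u/2N)^{-b-n}\le(1+\eta e^u/2N_0)^{-\lambda N_0/2}.$$
Taking $N_0$ large justifies dominated convergence, and we obtain the transformation.

**Theorem 1.** *For real $\lambda>0$ and $\nu>-1$, integers $n,m\ge0$, and $\xi,\eta>0$,*
$$\lim_{N\to\infty}\frac1{c_N}\mathbb E\prod_i\frac{(x_i+\xi^2)^n}{(x_i+\eta^2)^{\lambda m}}=\frac{\eta^{\lambda m\nu}}{\xi^{n\nu}}\int d\mu\,d\tilde\mu\ e^{\xi\sum_a\cos\phi_a-\lambda\eta\sum_j\cosh u_j}\prod_{a,j}\big(\xi e^{-i\phi_a}+\eta e^{u_j}\big). \tag{8}$$

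For $m=0$ and integer $\nu$ the vertical parts of the contour cancel. The remaining integral is the fermionic replica integral of Ref. [8].

## IV. Exact Density

From now on $\lambda=p/q$ in lowest terms. Take $n=p$ and $m=q$. The expectation in (8) becomes
$$Z_N(\xi,\eta)=\mathbb E\prod_i\Big(\frac{x_i+\xi^2}{x_i+\eta^2}\Big)^p .$$
Since $Z_N(\eta,\eta)=1$, the right side of (8) at $\xi=\eta$ is a constant $C=\lim c_N^{-1}$. Laplace's method as $\eta\to\infty$, together with Mehta's integral [2], gives
$$C=2^{pq}(2\pi)^{\frac{p+q}2}\lambda^{-\frac{q+p(q-1)}2}\prod_{a=1}^p\frac{\Gamma(a/\lambda)}{\Gamma(1/\lambda)}\prod_{j=1}^q\frac{\Gamma(j\lambda)}{\Gamma(\lambda)}. \tag{9}$$

For $\operatorname{Re}\eta^2>0$, the modulus of $Z_N$ is bounded by its value at $\operatorname{Re}\eta^2$. Vitali's theorem therefore lets us differentiate the limit. In the variables $\eta e^{u_j}$, the parameter $\eta$ occurs only in the exponential. So
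$$\mathbb E\sum_i\frac{2\eta}{x_i+\eta^2}=-\frac1p\,\partial_\eta Z_N\Big|_{\xi=\eta}$$
converges to
$$G(\eta)=\frac{\eta^{pq}}{C}\int d\mu\,d\tilde\mu\ \Big(\frac1q\sum_{j=1}^qe^{-u_j}\Big)\,e^{\eta(\sum_a\cos\phi_a-\lambda\sum_j\cosh u_j)}\prod_{a=1}^p\prod_{j=1}^q\big(e^{-i\phi_a}+e^{u_j}\big). \tag{10}$$
Moving the ends of the contours continues $G$ to all values of $\arg\eta$.

For $\xi>\eta$, every factor in $Z_N$ exceeds 1, and it stays away from 1 when $x_i$ is bounded. The boundedness of $Z_N$ thus gives uniform exponential moments for the number of particles in a bounded interval. Hence the finite-$N$ intensities converge vaguely to $\rho$. Stieltjes inversion now gives the density.

**Theorem 2.** *For $\lambda=p/q$, $\nu>-1$ and $\theta>0$,*
$$\rho(\theta)=\frac1\pi\operatorname{Re}G(i\theta), \tag{11}$$
*where $G$ is the $(p+q)$-fold integral (10).*

At $\lambda=1$, Eq. (10) is the known resolvent $\eta(I_\nu K_\nu+I_{\nu+1}K_{\nu-1})$ [11]. For general $p/q$, one more order of Laplace's method gives
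$$G(\eta)=1-\frac1\eta\Big(\nu+\frac12-\frac1{2\lambda}\Big)+O(\eta^{-2}).$$
The coefficient of $1/\eta$ is twice the Friedel charge predicted in Ref. [8].

## V. Stokes Matrices of the Replica Integrals

Both species in (10) belong to one family. For $n\ge1$, $\gamma>0$, real $\omega$ and a symmetric Laurent polynomial $f$, consider
$$J[f](\eta)=\int f(e^{u_1},\dots,e^{u_n})\prod_ae^{\omega u_a-\eta\cosh u_a}\prod_{a<a'}\Big(2\sinh\frac{u_{a'}-u_a}2\Big)^{2\gamma}du . \tag{12}$$

We specify the cycles for $\eta>0$. Put $n-l$ variables on $\mathbb R$ in increasing order. Write the other $l$ as $v+i\pi$, and order them along a curve in the strip $|\operatorname{Im}v|\le\pi$ on which $\operatorname{Im}v$ is nondecreasing. The phases are fixed as follows:

- each $v$ carries $e^{\omega v+\eta\cosh v}\,dv/i$;
- each pair with $v$ before $v'$ carries $(-2i\sinh\frac{v'-v}2)^{2\gamma}$;
- each mixed pair carries $(2\cosh\frac{v-u}2)^{2\gamma}$.

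The bases of these powers have nonnegative real part, and we use principal branches.

Let $J_l^\pm$ be the functional whose curve runs from $\mp\infty-i\pi$ to $\pm\infty+i\pi$. Let $H$ be the functional with $l=n$ and a curve from $-\infty-i\pi$ to $-\infty+i\pi$. Define $\tilde H$ likewise, with both ends at $+\infty$. Shifting $v$ by $\pm\log\eta$ shows that, for homogeneous $f$,
$$\eta^{-n\omega-\deg f}H[f]\quad\text{and}\quad\eta^{n\omega+\deg f}\tilde H[f]\quad\text{are even entire functions of }\eta. \tag{13}$$

Put $t=e^{i\pi\gamma}$ and $[k]=t^{k-1}+t^{k-3}+\dots+t^{1-k}$. Multinomial coefficients in $[k]$ are read as Laurent polynomials in $t$. Appendix B proves the following facts.

**Proposition 3.**

(i) *These functionals belong to the solution space $V$ of a first-order system of size $n+1$ over $\mathbb C[\eta^{\pm1}]$, which is regular singular at $0$. Each $J[f]$ is a $\mathbb C[\eta^{\pm1}]$-combination of the components, with coefficients independent of $J\in V$.*

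(ii) *The $J_l^\pm$, $0\le l\le n$, are the canonical bases at infinity in the sectors $-\pi/2<\pm\arg\eta<3\pi/2$. They behave as $\eta^{-\alpha_l}e^{(2l-n)\eta}$, with $\alpha_l=\alpha_{n-l}$.*

(iii) *The Stokes operator at $\arg\eta=0$ is*
$$SJ_l^+=J_l^-=\sum_{r+s\le l}i^{r+s}e^{i\pi\omega(s-r)}\,t^{\binom r2+\binom s2}\frac{[n-l+r+s]!}{[n-l]!\,[r]!\,[s]!}\,J^+_{l-r-s}. \tag{14}$$

(iv) *The half-turn $TJ[f](\eta)=e^{-i\pi n\omega}J[f(-\,\cdot)](e^{-i\pi}\eta)$ acts on $V$, and $TJ_l^-=e^{i\pi(\alpha_l-n\omega)}J_{n-l}^+$.*

By (iv), the Stokes operator $S'$ at $\arg\eta=\pi$ is obtained from $S$ by the reflection $l\mapsto n-l$ and a rescaling of the basis. By (13),
$$T\tilde H=\tilde H,\qquad TH=e^{-2\pi in\omega}H. \tag{15}$$
Write $J_l=J_l^+$. Laplace's method on $\eta>0$ shows that $H$ and $\tilde H$ have nonzero $J_n$ components. By (15) they grow equally fast on $\arg\eta=\pi$, so their $J_0$ components are nonzero too.

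In our application $(n,\gamma)=(p,q/p)$ or $(q,p/q)$. Then $t^2$ is a primitive $n$-th root of unity, and (14) shows that
$$M=\operatorname{span}(J_1,\dots,J_{n-1})$$
is invariant under $S$. It is therefore invariant under $T$ and $S'$ as well. On the two-dimensional quotient,
$$SJ_n\equiv J_n+2i^nt^{\binom n2}\cos(\pi n\omega)\,J_0=J_n\pm2i\cos(\pi n\omega)\,J_0\pmod M. \tag{16}$$

Define $EJ_l=[n-l+1]J_{l-1}$, with $EJ_0=0$, and let $E'$ be the reflected raising operator. Apart from the term that lowers $l$ by $n$, Eq. (14) reads
$$S=\mathrm e(ie^{i\pi\omega}E)\,\mathrm e(ie^{-i\pi\omega}E),\qquad \mathrm e(X)=\sum_{r<n}\frac{t^{\binom r2}X^r}{[r]!}.$$
Euler's identity gives
$$\log\mathrm e(X)\equiv\sum_{k=1}^{n-1}\frac{(1-t^{-2})^kX^k}{k(1-t^{-2k})}\pmod{X^n}.$$
Thus, for $0<k<n$, the components of $\log S$ and $\log S'$ that shift $l$ by $k$ are nonzero multiples of
$$\cos(\pi k\omega)E^k\qquad\text{and}\qquad\cos(\pi k\omega)E'^k. \tag{17}$$
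Let $\mathfrak l$ be the Lie algebra they generate.

**Lemma 4.** *Let $n\ge2$, let $t^2$ be a primitive $n$-th root of unity, and let $n\omega\notin\mathbb Z$.*

(a) *Every $J_l$ with $0<l<n$ is reached from $J_n$ or from $J_0$ by repeatedly applying one of the operators (17), up to a nonzero factor.*

(b) *If $\cos\pi\omega\ne0$, then $M$ is irreducible under $\mathfrak l$. Otherwise $n$ is odd, and $M$ is a sum of two irreducible modules of dimension $(n-1)/2$.*

(c) *If $\omega$ is irrational, then $\mathfrak l$ acts on $M$ as $\mathfrak{sl}(M)$.*

*Proof.* Two opposite weighted shifts with nonzero weights generate a full matrix algebra. If $\cos\pi\omega\ne0$, use $E$ and $E'$. If $\cos\pi\omega=0$, then $n\omega\notin\mathbb Z$ forces $n$ to be odd, and exactly the even powers survive in (17). Then $E^2$ reaches all odd $l$ from $J_n$, and $E'^2$ reaches all even $l$ from $J_0$. This proves (a) and (b).

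For (c) we may take $n\ge3$. The image of $\mathfrak l$ is irreducible and traceless, hence semisimple. By the Jacobson–Morozov theorem it contains an $\mathfrak{sl}_2$ through the single Jordan block $E$. Under this $\mathfrak{sl}_2$, the algebra $\mathfrak{sl}(M)$ is the sum of the irreducible modules with highest vectors $E,E^2,\dots,E^{n-2}$. All of these lie in the image, by (17). ∎

## VI. Closed Forms and the Lower Bound

Following Ref. [19], call a function *$d$-solvable* if it lies in a differential field obtained from $\mathbb C(\theta)$ in finitely many steps. Each step adjoins one of the following over the field already built:

- an algebraic element;
- a primitive;
- a solution of a homogeneous linear differential equation of order at most $d$.

Thus 1-solvable means *Liouvillian*, that is, expressible by elementary functions and quadratures. Formulas in Bessel, Airy, Whittaker or Gauss functions and quadratures are 2-solvable.

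We use two standard facts about systems that are regular singular at $0$ and have no other finite singularity [20]. First, such a system is determined up to a rational gauge transformation by its formal type and Stokes operators at infinity. Second, its differential Galois group is generated, as an algebraic group, by the formal monodromy, the exponential torus and the Stokes operators (Ramis's theorem).

We also use the following criterion [19].

> If a solution $y$ of a linear equation over $\mathbb C(\theta)$ is $d$-solvable, then every simple subquotient of the Galois Lie algebra, acting on the span of the conjugates of $y$, has dimension at most $d^2-1$.

To see this, enlarge each step to a Picard–Vessiot extension. The Galois groups over the successive fields form a subnormal chain. Its quotients are finite, additive, or subquotients of $GL_d$, and its last group fixes $y$. So every simple subalgebra of dimension greater than $d^2-1$ annihilates $y$. This family of subalgebras is invariant under conjugation, so each member annihilates all conjugates of $y$. The family is therefore empty, and Levi's theorem gives the criterion.

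### The two species

Substitute $e^{-i\phi_a}=-z_a$ and $e^{u_j}=w_j$ in (10). The fermions are then the family (12) with $(n,\gamma,\omega)=(p,1/\lambda,\nu)$ and argument $\eta$. The bosons have $(n,\gamma,\omega)=(q,\lambda,\lambda\nu)$ and argument $\lambda\eta$. For both species $n\omega=p\nu$. We mark them by subscripts $F$ and $B$, and call their canonical bases $F_l$ and $B_k$.

Define linear maps $\mathcal Z,\mathcal G,\mathcal G^*$ from $V_F\otimes V_B$ to functions of $\eta$. They evaluate a functional on
$$\eta^{pq}\prod_{a,j}(w_j-z_a)\quad\text{times}\quad1,\qquad\frac1q\sum_jw_j^{-1},\qquad\frac1p\sum_az_a^{-1},$$
respectively. By Proposition 3(i) these maps are Galois equivariant. Rescaling all variables by $1/\eta$ and differentiating gives
$$\big(\eta^{2p\nu}\mathcal Z\big)'=-p\,\eta^{2p\nu}(\mathcal G+\mathcal G^*). \tag{18}$$

Section IV says that $\mathcal Z(H_F\otimes B_0)=C$ and $\mathcal G(H_F\otimes B_0)=CG$. Equation (15) then gives
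$$\mathcal Z(H_F\otimes TB_0)=C,\qquad \mathcal G(H_F\otimes TB_0)=-C\,G(e^{-i\pi}\eta).$$
Hence, at $\eta=i\theta$,
$$2\pi C\rho=\mathcal G(v_\rho),\qquad\mathcal Z(v_\rho)=0,\qquad v_\rho=H_F\otimes(1-T)B_0. \tag{19}$$
Here $TB_0$ is a nonzero multiple of $B_q$.

### Upper bound

For each species, $M$ is Galois invariant. The system is therefore block triangular, with blocks of size $n-1$ and $2$. Variation of constants shows that $\rho$ is $\max(2,p-1,q-1)$-solvable.

The case $n=1$ of (12) is the Bessel equation of order $\omega$, with Stokes multiplier $2i\cos\pi\omega$. By (16) and Proposition 3(iv), the block $V/M$ has the Stokes data of the Bessel equation of order $n\omega$ and argument $n\eta$. The two are thus equivalent, up to a power of $\eta$.

For $n=2$, the block $M$ is equivalent to a power of $\eta$. For $n=3$, its Stokes multiplier is $2i[2]\cos\pi\omega=\pm2i\cos\pi\omega$. In the same sense it is then the Bessel equation of order $\omega$.

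### The conjugates of the density

Let $\mathfrak g$ be the Galois Lie algebra of $V_F\otimes V_B$, and let $W$ be the smallest Galois-invariant subspace containing $v_\rho$. The conjugates of $\rho$ span $\mathcal G(W)$. By (19), $\mathcal Z(W)=0$.

The exponential torus gives $F_l\otimes B_k$ the weight $l+\lambda k-p$. These weights are distinct, except that $F_p\otimes B_0$ and $F_0\otimes B_q$ both have weight zero. Taking weight components of $v_\rho$, we find that $W$ contains
$$v_+=F_p\otimes B_q,\qquad v_-=F_0\otimes B_0,\qquad v_0=a\,F_p\otimes B_0+a'F_0\otimes B_q,\quad aa'\ne0 .$$
The first term of $v_0$ dominates $H_F\otimes B_0$ on $\arg\eta=0$. The second dominates $-H_F\otimes TB_0$ on $\arg\eta=\pi$. Since $G\to1$ on the positive axis, each contributes $C$ to the constant term of the expansion of $\mathcal G(v_0)$. So $\mathcal G(v_0)\ne0$.

Similarly $\mathcal Z(aF_p\otimes B_0)\to C$, so $F_p\otimes B_0\notin W$. The weight-zero part of $W$ is therefore exactly $\mathbb Cv_0$.

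The algebra $\mathfrak g$ contains every homogeneous component of $\log S_F\otimes1+1\otimes\log S_B$, and likewise for $S'$. The fermionic degrees $1,\dots,p$ and the bosonic degrees $\lambda,\dots,q\lambda$ coincide only at $p$. Consequently
$$\mathfrak l_F\otimes1\subset\mathfrak g,\qquad1\otimes\mathfrak l_B\subset\mathfrak g. \tag{20}$$

**Lemma 5.** *If $p\nu\notin\mathbb Z+\frac12$, then $\rho$ is not Liouvillian.*

*Proof.* Let $X,Y\in\mathfrak g$ be the components of degree $-p$ and $p$. By (16), $X$ acts through $F_p\mapsto s_FF_0$ and $B_q\mapsto s_BB_0$, and $Y$ through $F_0\mapsto s_F'F_p$ and $B_0\mapsto s_B'B_q$. All four constants are nonzero.

The commutator $[Y,X]$ multiplies the two terms of $v_0$ by $\pm(s_Fs_F'-s_Bs_B')$. It preserves $\mathbb Cv_0$, so $s_Fs'_F=s_Bs'_B$. Hence $[Y,X]v_+=2s_Fs'_Fv_+$.

Also $Xv_+$ is a nonzero multiple of $v_0$, so $\mathcal G(v_+)\ne0$. Thus a commutator has a nonzero eigenvalue on $\mathcal G(W)$. By Lie's theorem the action of $\mathfrak g$ there is not solvable, and the criterion applies with $d=1$. ∎

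It remains to show that the blocks $M_F$ and $M_B$ really occur in $\rho$. The bound (2) does this.

**Lemma 6.** *Let $p\nu\notin\mathbb Z$. Then $W$ contains $M_F\otimes V_B$ and $V_F\otimes M_B$. If $q\ge2$, then $\mathcal G(H_F\otimes M_B)\ne0$. If $p\ge2$ and $\lambda\nu>-1$, then $\mathcal G(M_F\otimes H_B)\ne0$.*

*Proof.* Apply the fermionic lowering operators (17) to $v_+$ and $v_0$, and the raising operators to $v_0$ and $v_-$. By Lemma 4(a), $W$ contains $M_F\otimes B_0$ and $M_F\otimes B_q$. The bosonic operators then give $M_F\otimes V_B$. The other inclusion is symmetric.

By (15), $\tilde H_B$ and $H_B$ form an eigenbasis of $T$ on $V_B/M_B$, with distinct eigenvalues $1$ and $e^{-2\pi ip\nu}$. So $(1-T)B_0\in\mathbb CH_B+M_B$.

Suppose that $\mathcal G(H_F\otimes M_B)=0$. Then $\rho$ is a multiple of $\mathcal G(H_F\otimes H_B)$, and (13) gives
$$\rho(\theta)=O\big(\theta^{2p(\nu+q)-1}\big)\qquad(\theta\to0).$$
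For $q\ge2$ we have $p(\nu+q)>\lambda(\nu+1)$, so this contradicts (2).

Finally, apply this result to the model with parameters $(1/\lambda,\lambda\nu)$, which exists when $\lambda\nu>-1$. That model has the same two species with their roles exchanged, and its map $\mathcal G$ is a nonzero multiple of our $\mathcal G^*$. Thus $\mathcal G^*(M_F\otimes H_B)\ne0$. Since $\mathcal Z(W)=0$, Eq. (18) gives $\mathcal G=-\mathcal G^*$ on $W$. ∎

**Theorem 7.** *Let $\lambda=p/q$ in lowest terms, $\nu>-1$, and $d=\max(2,p-1,q-1)$.*

(a) *The density $\rho$ is $d$-solvable. If $p,q\le3$, it is obtained by arithmetic operations, derivatives and quadratures from powers of $\theta$ and Bessel functions. Their order and argument are $(p\nu,p\theta)$, together with $(\nu,\theta)$ if $p=3$ and $(\lambda\nu,\lambda\theta)$ if $q=3$.*

(b) *If $\nu$ is irrational and $\lambda\nu>-1$, then $\rho$ is not $(d-1)$-solvable.*

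(c) *If $\lambda\nu>-1$, then $\rho$ is Liouvillian exactly in the following cases.*

| $\beta=2\lambda$ | $\nu$ |
|---|---|
| $1,\ 2,\ 3,\ 6$ | $\frac12+\mathbb Z$ |
| $4$ | $\frac14+\frac12\mathbb Z$ |
| $2/3$ | $\frac32+3\mathbb Z$ |
| $4/3$ | $\frac34+\frac32\mathbb Z$ |

*Proof.* Part (a) is the upper bound above.

For (b) with $d=2$, use Lemma 5. Let $d=p-1\ge3$. By Lemmas 4(c) and 6 and Eq. (20), $\mathcal G$ embeds $M_F\otimes H_B$ in $\mathcal G(W)$, and a subalgebra of $\mathfrak g$ acts on it as $\mathfrak{sl}_d$. The criterion excludes $(d-1)$-solvability. If $d=q-1\ge3$, use $H_F\otimes M_B$ instead.

The table in (c) lists exactly the cases in which $p,q\le3$ and all the Bessel orders in (a) lie in $\mathbb Z+\frac12$. These densities are Liouvillian.

Conversely, let $\rho$ be Liouvillian. Lemma 5 gives $p\nu\in\mathbb Z+\frac12$. If $p\ge2$, Lemma 6 gives a nonzero quotient of $M_F$ on which $\mathfrak l_F$ acts solvably. By Lemma 4(b) and Lie's theorem, either $p=2$, or $p=3$ and $\cos\pi\nu=0$. In the same way, $q\ge2$ forces either $q=2$, or $q=3$ and $\cos\pi\lambda\nu=0$. These are the conditions of the table. ∎

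## VII. Discussions

At rational coupling, the asymptotic formula of Ref. [8] can be replaced by the exact Eqs. (10) and (11). No replica limit is needed, because $p$ fermions and $q$ bosons have total charge zero.

Theorem 7 shows where further simplification stops. A formula in second-order special functions exists for all $\nu$ precisely when $p,q\le3$. At $\beta=5$, for example, equations of order four are both necessary and sufficient for every irrational $\nu>0$. The Duistermaat–Heckman points $\lambda=1$, $\nu=\pm1/2$ belong to the Liouvillian family of Theorem 7(c), which also includes the interacting models $\beta=3$ and $\beta=6$ at half-integer $\nu$.

The results have the following limits.

- Theorem 1 holds for all real $\lambda>0$, but Theorems 2 and 7 concern rational $\lambda$ only.
- The finite-$N$ identity (7) is for the Laguerre weight. It reaches the trigonometric model through the thermodynamic limit.
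- The condition $\lambda\nu>-1$ is used only in the last step of Lemma 6. It is automatic for $\lambda\le1$ or $\nu\ge0$.
- We have not rederived the harmonic amplitudes of Ref. [8]. The polynomial in (10) vanishes at the relevant saddle points, so they cannot be read off at leading order.

## Appendix A: The Hankel-Contour Average

Let $\gamma=1/\lambda$. Order $z_1,\dots,z_n$ along the parabola $z=(\epsilon+ir)^2$, $r\in\mathbb R$, with $\epsilon>0$. For a symmetric polynomial $f$ put
$$I[f]=\int f(z)\prod_{a<a'}\big(-i(z_{a'}-z_a)\big)^{2\gamma}\prod_az_a^{A-1}e^{z_a}\frac{dz_a}{2\pi i}.$$
This is entire in $A$. It does not depend on $\epsilon$, because the integrand vanishes on the faces $z_a=z_{a+1}$.

For $A>0$, let $\epsilon\to0$ and sort the moduli, $r_1<\dots<r_n$. Each variable lies on the upper or the lower bank of the negative axis. A pair contributes the phase $e^{\pm i\pi\gamma}$, according to the bank of its outer member. Summing over the bank of the $a$-th variable therefore gives $2i\sin\pi(A+(a-1)\gamma)$, and
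$$I[f]=\prod_{a=0}^{n-1}\frac{\sin\pi(A+a\gamma)}\pi\int_{0<r_1<\dots<r_n}f(-r)\prod_ar_a^{A-1}e^{-r_a}\prod_{a<a'}(r_{a'}-r_a)^{2\gamma}\,dr .$$
The Laguerre–Selberg integral [2], and Eq. (4) at coupling $\gamma$ and zero source, give
$$I[1]=\prod_{a=0}^{n-1}\frac{\Gamma((a+1)\gamma)}{\Gamma(\gamma)\,\Gamma(1-A-a\gamma)},\qquad I[\tilde P_{\kappa'}]=I[1]\,\tilde P_{\kappa'}(1^n)\prod_{(i,j)\in\kappa}\big(1-i-A-(n-j)\gamma\big).$$
Both identities extend to all $A$. At $A=-N-\nu-(n-1)/\lambda$ we have $I[1]>0$, and the last product equals $\lambda^{-|\kappa|}[b]_\kappa$. So $\langle f\rangle_z=I[f]/I[1]$ satisfies (6).

## Appendix B: Proof of Proposition 3

**The system.** Put $z_a=e^{u_a}$. Integration by parts shows that, for every $k\in\mathbb Z^n$, each of our functionals annihilates the symmetrization of
$$z^k\Big[k_1+\omega-\frac\eta2\big(z_1-z_1^{-1}\big)+\gamma\sum_{a>1}\frac{z_1+z_a}{z_1-z_a}\Big]. \tag{B1}$$
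There are no boundary terms, since the weight vanishes at collisions. Also
$$\partial_\eta J[f]=-\tfrac12J\Big[f\sum_a(z_a+z_a^{-1})\Big]. \tag{B2}$$
Let $V$ be the space of all functionals, holomorphic in $\log\eta$, that obey these relations.

After symmetrization, the last term of (B1) is a Laurent polynomial with exponents in the convex hull of the permutations of $k$. If $k_1\ge1$, solve (B1) for the term $z^kz_1$. If $k_1\le0$, solve it for $z^kz_1^{-1}$. In each case all other terms have a smaller value of $\sum_a(\text{exponent}_a-\frac12)^2$.

By induction every $J[f]$ reduces, over $\mathbb C[\eta^{-1}]$, to the values of $J$ on the elementary symmetric polynomials $e_0,\dots,e_n$. So (B2) closes into a system of size $n+1$. The relations are invariant under $(z,\eta)\mapsto(-z,-\eta)$, so $T$ acts on $V$.

**Canonical bases.** For $0<\pm\arg\eta<\pi$, consider the steepest-descent curves through $u=0$ and $u=i\pi$. Under $\cosh$ they map to the disjoint rays $1+\eta^{-1}\mathbb R_+$ and $-1+\eta^{-1}\mathbb R_+$. They are therefore disjoint, and they deform to the contours that define $J_l^\pm$.

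Each pair of curves can be used while $\arg\eta$ varies by less than $\pi/2$. Laplace's method thus gives, in the sectors of part (ii), one common expansion
$$J_l^\pm[f]\sim m_l\,\eta^{-\alpha_l}e^{(2l-n)\eta}\Big(f\big(1^{n-l},(-1)^l\big)+O(\eta^{-1})\Big),\qquad\alpha_l=\frac n2+\gamma\binom l2+\gamma\binom{n-l}2 .$$
Here $m_l=m_{n-l}>0$ is $2^{2\gamma l(n-l)}$ times a product of two Mehta integrals.

The polynomials $(1+x)^{n-l}(1-x)^l$ are linearly independent, so the matrix $e_k(1^{n-l},(-1)^l)$ is invertible. Hence the $J_l^\pm$ are bases, and $V$ is the full solution space. The bases are canonical because the sectors have opening greater than $\pi$. As $\eta\to0$ in any sector, the integrals grow at most polynomially, so $0$ is regular singular. This proves (i) and (ii). Uniqueness of the canonical bases gives (iv).

**The Stokes operator.** Take $\eta>0$. Deform the curve of $J_l^-$ into three consecutive pieces: the line $\operatorname{Im}v=-\pi$ run leftward, the curve of $J^+$, and the line $\operatorname{Im}v=\pi$ run leftward. Along this path $\operatorname{Im}v$ is still nondecreasing, so the principal branches remain valid.

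Suppose $r$ variables $v=x-i\pi$ lie on the lower line and $s$ variables $v=y+i\pi$ lie on the upper line. They acquire the weight of the real variables $u$, times the following phases.

| Source | Phase |
|---|---|
| each $x$ | $ie^{-i\pi\omega}$ |
| each $y$ | $ie^{i\pi\omega}$ |
| a pair $(x,x')$ or $(y,y')$ | $t$ |
| a pair $(u,x)$ | $t^{\operatorname{sgn}(u-x)}$ |
| a pair $(y,u)$ | $t^{\operatorname{sgn}(y-u)}$ |
| a pair $(y,x)$ | $t^{\operatorname{sgn}(y-x)}$ |
| $x$ or $y$ with a variable on the middle piece | $1$ |

Summing over the interleavings of the three ordered real groups gives the multinomial coefficient $[n-l+r+s]!/([n-l]!\,[r]!\,[s]!)$. This is (14). ∎
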